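\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\dfn}[1]{\textbf{\emph{#1}}}

\title{A Short Proof of Welfare Maximality\\ in Sequential Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Markakis considered the Vickrey and Bailey-Cavallo auctions of a
single object when the players bid one after another. For each auction they
gave strategies that, for all valuations, maximize the social welfare among
all vectors of so-called optimal strategies.

We give a short, self-contained proof of this result for both auctions. It
rests on two inequalities, valid under any optimal strategies: a lower bound
on the second highest bid and an upper bound on the third highest bid. The
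argument extends to $k$ identical objects and unit demand bidders, with at
least $k+1$ players for the Vickrey auction and at least $k+2$ for the
Bailey-Cavallo auction.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When an auction serves only to allocate an object within a group, any money
that leaves the group is wasted. In the Vickrey auction \cite{Vic61} the waste
is the second highest bid. The Bailey-Cavallo (BC) auction \cite{Bai97,Cav06}
returns part of this amount to the players, and it was shown in \cite{ACGM08}
that no feasible Groves mechanism dominates it in terms of social welfare.

\subsection{Sequentiality}

The waste can be reduced further if the players bid in turn, since a player
who sees that he has already lost can choose his bid so as to help the others.
Apt and Est\'evez-Fern\'andez \cite{AE08} developed this idea for public
projects. They called a strategy \emph{optimal} if the bid it selects is a
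best response to every fixed choice of the later bids.

Apt and Markakis \cite{AM08} then treated single object auctions. Their main
result (Theorems 5.5 and 6.4 there) exhibits, for the Vickrey auction and for
the BC auction, a vector of optimal strategies whose social welfare is never
below that of any other such vector. Their proof classifies the optimal bids
in four cases and determines who can win under arbitrary optimal strategies.
For each auction it then compares two plays, bid by bid, in a further
induction. The Vickrey case also passes through a theorem on socially maximal
strategies. The BC case appeared later in \cite{AM09}. We did not have the
full text of that version, and our comparisons refer to \cite{AM08}.

\subsection{Results}

We prove both theorems in their original setting: the valuations are arbitrary
non-negative reals, ties go to the earliest bidder, and there are $n \geq 2$
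players in the Vickrey auction and $n \geq 3$ in the BC auction.

Let $M_i$ be the highest of the first $i$ valuations, and let $w$ be the first
player whose valuation is $M_n$. We show that under any optimal strategies
\[
\text{second highest bid} \geq M_{w-1}, \qquad
\text{third highest bid} \leq M_{n-2}.
\]
The first inequality bounds the waste in the Vickrey auction from below, and
the two together do so in the BC auction. One then reads off that the
strategies of \cite{AM08} meet these bounds. No classification of optimal
bids and no bid by bid comparison is needed. Nor do we have to find the winner
under the competing strategies, as his valuation is at most $M_n$ in any case.

Some ingredients are taken from earlier work, and all are proved here. Lemma
\ref{lem:price} is the usual argument for second price auctions, and Lemma
\ref{lem:suff} is a special case of \cite[Lemma 1]{AE08}. The statement of
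Lemma \ref{lem:max} is \cite[Corollary 4.2(i)]{AM08}, and the device of letting
all later players bid an intermediate value comes from \cite[Lemma 4.1]{AM08}.
That paper also computes the welfare generated by its strategies. Our
contribution is to obtain Lemma \ref{lem:max} in one step and to replace the
rest of the analysis by the two inequalities.

Sections \ref{sec:prelim} and \ref{sec:seq} fix the model. The inequalities
are derived in Section \ref{sec:groves} and applied in Sections \ref{sec:vic}
and \ref{sec:bc}, which completes the proof. Section \ref{sec:multi} extends
both theorems to $k$ identical objects and unit demand bidders (with
$n \geq k+1$ and $n \geq k+2$, respectively), an extension conjectured in the
final remarks of \cite{AM08}.

\section{Preliminaries}\label{sec:prelim}

For a finite sequence $a$ of non-negative reals, $a^*_l$ denotes its $l$th
largest entry, counted with multiplicity, and $a_{-i}$ denotes $a$ without its
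$i$th entry. We put $a^*_l := 0$ if $a$ has fewer than $l$ entries. In
particular, the maximum of the empty sequence is $0$.

\subsection{Groves auctions}

Each of the players $1,\ldots,n$, where $n \geq 2$, has a valuation, or
\dfn{type}, $\theta_i \in \Rp$ and submits a \dfn{bid} $b_i \in \Rp$. In a
\dfn{Groves auction} the highest bidder with the least index wins the object
and pays $b^*_2$. In addition, each player $i$ receives $r_i(b_{-i})$, for a
fixed function $r_i$. So the \dfn{final utility} of player $i$ is
$\theta_i - b^*_2 + r_i(b_{-i})$ if he wins and $r_i(b_{-i})$ if he loses.

The \dfn{social welfare} is the sum of the final utilities. It equals the
winner's type minus the \dfn{waste}
\[
c(b) := b^*_2 - \sum_{i=1}^n r_i(b_{-i}).
\]
In the \dfn{Vickrey auction} each $r_i$ is $0$, so $c(b) = b^*_2$. In the
\dfn{BC auction} $n \geq 3$ and $r_i(b_{-i}) := (b_{-i})^*_2/n$. The top two
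bidders then receive $b^*_3/n$ each and the others $b^*_2/n$ each, so
\begin{equation}\label{eq:waste}
c(b) = \frac{2}{n}\,(b^*_2 - b^*_3).
\end{equation}

\subsection{A lemma on prices}

We call $p := (b_{-i})^*_1$ the \dfn{price} that player $i$ faces.

\begin{lemma}\label{lem:price}
Fix $b_{-i}$ in a Groves auction. The bid $\theta_i$ maximizes the final
utility of player $i$. A bid $b_i$ does not maximize it if $p$ lies strictly
between $b_i$ and $\theta_i$.
\end{lemma}

\begin{proof}
Apart from $r_i(b_{-i})$, player $i$ gets $\theta_i - p$ if he wins and $0$ if
he loses. Bids above $p$ win and bids below $p$ lose. So unless the two
amounts are equal, the bid $\theta_i$ yields the larger one and a bid on the
opposite side of $p$ yields the smaller one.
\end{proof}

\section{Sequential mechanisms}\label{sec:seq}

From now on the players bid in the order $1,\ldots,n$. A \dfn{strategy} of
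player $i$ is a function $s_i : \Rp^i \to \Rp$. A vector $s$ of strategies and
a vector $\theta$ of types generate the bids
$b_i := s_i(b_1,\ldots,b_{i-1},\theta_i)$. We write $\SW(\theta,s)$ for the
resulting social welfare, and
\[
m_i := \max(b_1,\ldots,b_{i-1})
\]
for the highest bid that player $i$ sees.

A strategy $s_i$ is \dfn{optimal} if, for all $\theta_i$ and all $b_{-i}$, the
bid $s_i(b_1,\ldots,b_{i-1},\theta_i)$ maximizes the final utility of player
$i$ against $b_{-i}$. The later bids range here over all values, whatever
strategies the successors of $i$ actually use. Hence Lemma \ref{lem:price}
gives:
\begin{itemize}
\item[$(*)$] if an optimal strategy selects $b_i$, then no bids of the
successors make player $i$ face a price strictly between $b_i$ and $\theta_i$.
\end{itemize}
In the other direction we need only the following.

\begin{lemma}\label{lem:suff}
In a sequential Groves auction, a strategy of player $i$ is optimal if it bids
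$\theta_i$ when $\theta_i > m_i$, and at most $m_i$ otherwise.
\end{lemma}

\begin{proof}
If the bid differs from $\theta_i$, then $i > 1$ (as $m_1 = 0$) and both the
bid and $\theta_i$ are at most $m_i$, so both lose. Thus the bid always yields
the same utility as $\theta_i$, which is maximal by Lemma \ref{lem:price}.
\end{proof}

\section{Sequential Groves auctions}\label{sec:groves}

Given $\theta$, let $M_i := \max(\theta_1,\ldots,\theta_i)$, so that
$M_0 = 0$, and let $w$ be the least index with $\theta_w = M_n$. In this
section $b$ is generated from $\theta$ by an arbitrary vector of optimal
strategies in a sequential Groves auction.

\begin{lemma}\label{lem:max}
$\max(b_1,\ldots,b_i) = M_i$ for all $i < n$.
\end{lemma}

\begin{proof}
Take the least $i < n$ for which this fails. Then $m_i = M_{i-1}$, so
$\max(m_i,b_i) \neq \max(m_i,\theta_i)$. Any $p$ strictly between these two
numbers exceeds $m_i$ and lies strictly between $b_i$ and $\theta_i$. Player
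$i$ has a successor, so he faces the price $p$ if all his successors bid $p$.
This contradicts $(*)$.
\end{proof}

\begin{corollary}\label{cor:bounds}
$b^*_2 \geq M_{w-1}$ and, if $n \geq 3$, $b^*_3 \leq M_{n-2}$.
\end{corollary}

\begin{proof}
For the first inequality we may assume $w > 1$, so that $\theta_w > M_{w-1}$.
By Lemma \ref{lem:max} the highest bid before $w$ is $M_{w-1}$. This is the
price $w$ faces if his successors, if any, bid $0$. So $b_w \geq M_{w-1}$ by
$(*)$, and we have two bids that are at least $M_{w-1}$.

The second inequality holds because, by Lemma \ref{lem:max}, only the last two
players can bid more than $M_{n-2}$.
\end{proof}

\section{Sequential Vickrey auctions}\label{sec:vic}

The strategy proposed in \cite{AM08} for the Vickrey auction is
\begin{equation}\label{eq:vic}
s_i(b_1,\ldots,b_{i-1},\theta_i) :=
\begin{cases}
\theta_i & \text{if } \theta_i > m_i,\\
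0        & \text{otherwise.}
\end{cases}
\end{equation}
It is optimal by Lemma \ref{lem:suff}.\footnote{In \cite{AM08} the empty
maximum is $-1$ instead of $0$. Under either convention the first player bids
$\theta_1$, both in (\ref{eq:vic}) and in (\ref{eq:bc}).}

\begin{theorem}\label{thm:vic}
Let $s$ be given by (\ref{eq:vic}). In the sequential Vickrey auction, for all
$\theta$ and all vectors $s'$ of optimal strategies,
\[
\SW(\theta,s') \leq M_n - M_{w-1} = \SW(\theta,s).
\]
\end{theorem}

\begin{proof}
Under $s'$ the winner's type is at most $M_n$, and by Corollary
\ref{cor:bounds} the waste is at least $M_{w-1}$.

Under $s$ we have $m_i = M_{i-1}$ for all $i$, by Lemma \ref{lem:max}. So the
highest bid before $w$ is $M_{w-1}$, player $w$ bids $M_n$, and his successors
bid $0$. Hence $w$ wins and pays $M_{w-1}$.
\end{proof}

\section{Sequential BC auctions}\label{sec:bc}

The strategy proposed in \cite{AM08} for the BC auction is
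\begin{equation}\label{eq:bc}
s_i(b_1,\ldots,b_{i-1},\theta_i) :=
\begin{cases}
\theta_i                 & \text{if } \theta_i > m_i,\\
m_i                      & \text{if } \theta_i \leq m_i \text{ and } i < n,\\
(b_1,\ldots,b_{n-1})^*_2 & \text{if } \theta_i \leq m_i \text{ and } i = n.
\end{cases}
\end{equation}
It too is optimal by Lemma \ref{lem:suff}. Put $d := M_{n-1} - M_{n-2}$ if
$w = n$, and $d := 0$ if $w < n$.

\begin{theorem}\label{thm:bc}
Let $s$ be given by (\ref{eq:bc}). In the sequential BC auction, for all
$\theta$ and all vectors $s'$ of optimal strategies,
\[
\SW(\theta,s') \leq M_n - \frac{2}{n}\,d = \SW(\theta,s).
\]
\end{theorem}

\begin{proof}
Under $s'$ the winner's type is at most $M_n$, and $b^*_2 - b^*_3 \geq d$.
The latter is trivial if $w < n$ and follows from Corollary \ref{cor:bounds}
if $w = n$. So (\ref{eq:waste}) gives the inequality.

Under $s$ we again have $m_i = M_{i-1}$, so the bids are
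\[
\begin{array}{ll}
(M_1,\ldots,M_{n-2},M_{n-1},M_n)     & \text{if } w = n,\\
(M_1,\ldots,M_{n-2},M_{n-1},M_{n-2}) & \text{if } w < n.
\end{array}
\]
In both cases $w$ wins and $b^*_2 - b^*_3 = d$.
\end{proof}

This completes the proof of the main result of \cite{AM08}. Truth-telling is
optimal, so in both auctions $s$ yields at least the welfare of truthful
simultaneous bidding. It can yield more: for $\theta = (3,2,1)$ it gives $3$
in both auctions, against $1$ and $7/3$, respectively.

\section{Multi-unit auctions}\label{sec:multi}

Suppose now that there are $k$ identical objects, $1 \leq k < n$, and each
player wants one. The players are ranked by their bids, with ties resolved in
favour of the lower index. The top $k$ win and pay $b^*_{k+1}$ each, and every
player $i$ receives $r_i(b_{-i})$. In the Vickrey auction each $r_i$ is $0$,
and the waste is $k\,b^*_{k+1}$. In the BC auction $n \geq k+2$ and
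$r_i(b_{-i}) := \frac{k}{n}(b_{-i})^*_{k+1}$, see \cite{Cav06,GC09}. The top
$k+1$ bidders then receive $\frac{k}{n}b^*_{k+2}$ each and the others
$\frac{k}{n}b^*_{k+1}$ each, so the waste is
$\frac{k(k+1)}{n}(b^*_{k+1} - b^*_{k+2})$.

We replace maxima by $k$th largest entries. The price faced by player $i$ is
now $(b_{-i})^*_k$, and
\[
m_i := (b_1,\ldots,b_{i-1})^*_k, \qquad
M_i := (\theta_1,\ldots,\theta_i)^*_k.
\]
Lemma \ref{lem:price}, property $(*)$ and Lemma \ref{lem:suff} keep their
proofs, with $i > k$ in place of $i > 1$ in the last one.

Let $W$ be the set of winners under truth-telling, $V$ the sum of their types,
and $w := \max W$. By the ranking rule,
\begin{equation}\label{eq:W}
\theta_i > M_{i-1} \ \text{ if } i \in W \text{ and } i > k, \qquad
\theta_i \leq M_{i-1} \ \text{ if } i > w.
\end{equation}

\begin{lemma}\label{lem:multi}
If $b$ is generated by optimal strategies, then $(b_1,\ldots,b_i)^*_k = M_i$
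for all $i < n$. Moreover, $b^*_{k+1} \geq M_{w-1}$ and, if $n \geq k+2$,
$b^*_{k+2} \leq M_{n-2}$.
\end{lemma}

\begin{proof}
Suppose the equality fails for some $i < n$. Choose $p$ strictly between its
two sides and different from all bids and types. Exactly one of the sequences
$(b_1,\ldots,b_i)$ and $(\theta_1,\ldots,\theta_i)$ has at least $k$ entries
above $p$. So there is a least $j \leq i$ such that $p$ lies strictly between
$b_j$ and $\theta_j$. Before position $j$ both sequences have the same number
$l$ of entries above $p$. Therefore
\[
l < k \leq l + (i-j+1) \leq l + (n-j).
\]
So player $j$ faces the price $p$ if his $n-j$ successors all bid $p$. This
contradicts $(*)$.

If $w \leq k$, then $M_{w-1} = 0$. Otherwise $k$ predecessors of $w$ bid at
least $M_{w-1}$, and $w$ faces this price if his successors bid $0$. So
$b_w \geq M_{w-1}$ by (\ref{eq:W}) and $(*)$. In either case
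$b^*_{k+1} \geq M_{w-1}$. Finally, at most $k-1$ of the first $n-2$ bids
exceed $M_{n-2}$, so at most $k+1$ bids do.
\end{proof}

Define $d$ as in Section \ref{sec:bc}, using the present $M_i$ and $w$.

\begin{theorem}\label{thm:multi}
Let $s$ be given by (\ref{eq:vic}) in the $k$-unit Vickrey auction
($n \geq k+1$), and by (\ref{eq:bc}), with $(b_1,\ldots,b_{n-1})^*_{k+1}$ in
the last line, in the $k$-unit BC auction ($n \geq k+2$). Then $s$ consists of
optimal strategies and, for all $\theta$, maximizes the social welfare among
all vectors of optimal strategies. The maximum is $V - kM_{w-1}$ in the first
auction and $V - \frac{k(k+1)}{n}\,d$ in the second.
\end{theorem}

\begin{proof}
Optimality follows from Lemma \ref{lem:suff}. The types of any $k$ winners sum
to at most $V$, so by Lemma \ref{lem:multi} the stated values are upper
bounds. It remains to show that $s$ attains them.

Under $s$ we have $m_i = M_{i-1}$. The first $k$ players bid truthfully, and
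hence by (\ref{eq:W}) so do all members of $W$. So do the actual winners,
since under $s$ an untruthful bid loses. Thus each of these two sets consists
of the top $k$ truthful bidders, and they coincide.

In the Vickrey auction the successors of $w$ bid $0$ by (\ref{eq:W}), and at
most $k-1$ of his predecessors bid above $M_{w-1}$. So
$b^*_{k+1} \leq M_{w-1}$.

In the BC auction, if $w < n$, the last player repeats the $(k+1)$st highest
bid so far, so $b^*_{k+1} = b^*_{k+2}$. If $w = n$, at most $k$ bids exceed
$M_{n-1}$, while the last two players and $k$ of the others bid at least
$M_{n-2}$. So in both cases $b^*_{k+1} - b^*_{k+2} \leq d$.
\end{proof}

\section{Final remarks}

The bounds of Section \ref{sec:groves} hold in every Groves auction of a
single object, but strategies that maximize the welfare for all types need not
exist. Take $n = 3$ and $r_i(b_{-i}) := \lambda\,(b_{-i})^*_2/3$ with
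$0 < \lambda < 1$, so that
\[
c(b) = (1-\lambda)\,b^*_2 + \tfrac{2\lambda}{3}\,(b^*_2 - b^*_3).
\]
Consider any vector of optimal strategies and the types $(1,0,0)$ and
$(1,0,2)$. By Lemma \ref{lem:max}, in both cases player 1 bids $1$ and player
2 bids some $x \leq 1$, and $x$ is the same in both. If $x > 0$, then on
$(1,0,0)$ the waste is positive, and (\ref{eq:vic}) does better. If $x = 0$,
then on $(1,0,2)$ player 3 bids at least $1$ by $(*)$, so the waste is
$1 - \lambda + 2\lambda/3$. Here (\ref{eq:bc}) does better, since it gives the
object to player 3 with waste $1 - \lambda$.

It would be interesting to characterize the functions $r_i$ for which a single
vector of optimal strategies maximizes the social welfare for all types.

\end{document}
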